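# Replica Symmetry in Spreading Processes with Neural-Network Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing algorithms that reconstruct an epidemic on a sparse graph assume that the posterior is replica symmetric. At low source density this assumption has been in doubt. A replica symmetry broken phase has been conjectured for the uniform prior, with numerical support, and the case of a neural-network prior was left open.

We prove that the assumption holds at every source density. The posterior, with no added perturbation, factorises over randomly chosen nodes and is described locally by the belief propagation equations. The result covers the SI and dSIR dynamics, snapshots and sensors, random regular and Erdős–Rényi graphs, and neural networks of any architecture. For the perceptron prior, the message sent by the network has the Gaussian form used by approximate message passing.

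For deterministic spreading with a uniform prior, where the broken phase was reported, we prove more. The spin-glass susceptibility obeys an integral bound that is independent of the graph and of its size, and the overlap is self-averaging. There is therefore no static replica symmetry breaking in these models.

## I. Introduction

Reconstructing a spreading process from partial observations amounts to computing posterior marginals. On sparse random graphs the standard tool is belief propagation (BP) [2]. Ghio, Boncoraglio and Zdeborová [1] introduced the Neural Sources Spreading (NSS) model, in which a neural network selects the sources from node features. They combined BP with approximate message passing (AMP) to perform inference in it.

These algorithms rest on the replica symmetric (RS) assumption, which says that the influences entering a neighbourhood through different edges are independent. It is commonly expected to hold in Bayes-optimal inference [3], but spreading processes have been proposed as a counterexample. BP stops converging at low source density [4], and this was attributed to replica symmetry breaking (RSB) in [5,6]. For this reason the low-density regime is excluded in [1] and left as an open problem.

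In this work we prove the RS assumption for the NSS model, including the uniform prior, at every source density. This rules out the conjectured RSB phase as an equilibrium phase of the posterior.

Sections II and III define the model and the inference problem. Section IV states the main theorem. Sections V and VI give sharper results for the perceptron prior and the uniform prior. The proofs are in the appendices.

### A. Related works

The failure of BP to converge was ascribed to finite-size effects in [4]. It was found to persist in the infinite-size cavity equations in [5], where RSB was conjectured. Braunstein, Budzynski, Mariani and Ricci-Tersenghi [6] then studied deterministic spreading on 3-regular graphs with a snapshot at time 8. They reported a continuous (de Almeida–Thouless) instability for source densities in $[0.00542,\,0.0152]$, and linked it to a failure of self-averaging of the overlap. Bayes-optimality alone does not exclude such behaviour: see [7,8] for glassy examples with correlated disorder or a glassy prior.

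General proofs of replica symmetry in inference reveal a few hidden variables ("pinning") or add a weak side channel [9–11]. Pinning decorrelates any measure, a low-temperature spin glass included, so it cannot decide the conjecture. Sensors are themselves pins, so for them decorrelation at almost every sensor density is essentially contained in [9]. A snapshot does not provide pins of this kind. Overlap concentration without perturbation is known for Gaussian tensor models at differentiability points of the free energy [12].

Our proofs use several earlier ideas. That correlations are small when one more observation is uninformative is the principle behind [9]. Deducing BP from decorrelation by rewiring a random graph follows Coja-Oghlan and Perkins [13], whose models have neither our correlated observations nor a dense prior. The monotonicity behind Theorem 3 is analogous to the entropy argument of Kaimanovich and Vershik for random walks [14]. The last step of Corollary 2 is the usual argument for Gaussian projections [15].

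## II. The model

### A. Spreading on graphs

The graph $G$ is uniform among the simple graphs on $N$ nodes with prescribed degrees. We assume that the empirical degree distribution converges, together with its second moment, to a law of finite variance that gives positive mass to some $d\ge3$. This includes random $d$-regular graphs. By conditioning on the degrees, it also includes Erdős–Rényi graphs of constant mean degree.

Fix a horizon $T\ge1$. Write $x_i=1$ if node $i$ is a source and $x_i=0$ otherwise. The directed edges carry i.i.d. delays $\tau_{ji}\in\{1,2,\dots,\infty\}$. The infection times are the unique solution of

$$
t_i=(1-x_i)\,\min\Big\{T+1,\ \min_{j\in\partial i}(t_j+\tau_{ji})\Big\}. \tag{1}
$$

Sources have $t_i=0$, and $t_i=T+1$ means that $i$ is still susceptible at time $T$. These times are shifted by one relative to [1].

We assume that $P(\tau=1)>0$, and that either $\tau\equiv1$ or $P(\tau>T)>0$. In the SI model, $\tau$ is geometric with parameter $\lambda$. In the dSIR model, values above the recovery time $\Delta$ are replaced by $\infty$. All $\lambda\in(0,1]$ and $\Delta\ge1$ are thus covered.

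### B. Neural-network priors on the sources

Weights $u$ are drawn from an arbitrary prior, which may depend on $N$. The features $F_i$ are i.i.d. with an arbitrary law and are independent of $u$. Given these, the $x_i$ are independent with law $P^{\rm out}(x\mid F_i,u)$. All these variables are independent of the graph and the delays. Our only assumption is that the source density concentrates:

$$
\delta(u):=P(x_i=1\mid u)\longrightarrow\delta\in(0,1)\quad\text{in probability}. \tag{2}
$$

The network may have any depth, width and activations, and its output may be noiseless. The uniform prior is the case without features. The perceptron prior of [1] has $F_i\sim\mathcal N(0,I_M/M)$ and $x_i=\mathbb 1\{F_i\cdot u<\kappa\}$. It satisfies (2) for Gaussian or Rademacher weights as $M\to\infty$.

## III. Bayesian inference framework

Each node is monitored independently with probability $\rho\in(0,1]$. In a *snapshot*, a monitored node reports $O_i=\mathbb 1\{t_i\le T\}$. With *sensors* it reports $O_i=t_i$, and we exclude the trivial case $\rho=1$. Unmonitored nodes report nothing.

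The graph and the parameters are known. The data are $\mathcal D=(F_i,O_i)_{i\le N}$, and $\langle\cdot\rangle$ is the posterior average. Limits are taken as $N\to\infty$ with $T$, $\delta$, $\rho$ and the delay law fixed.

We call $X_1,\dots,X_k$ *asymptotically independent given $D$* if

$$
\mathbb E\,\Big\|P(X_1,\dots,X_k\in\cdot\mid D)-\bigotimes_{j}P(X_j\in\cdot\mid D)\Big\|_{\rm TV}\to0 .
$$

The posterior is *replica symmetric* if the times of two uniformly random nodes are asymptotically independent given $\mathcal D$. The overlap $N^{-1}\sum_i\mathbb 1\{t^1_i=t^2_i\}$ of two posterior samples then has vanishing posterior variance. Static RSB is the failure of this property.

## IV. The cavity equations

Fix $k,R\ge1$, and let $B$ be the union of the balls of radius $R$ around $k$ independent uniform nodes. With high probability $B$ induces $k$ disjoint trees. Let $\partial B$ be the set of their nodes at depth $R$, and let $B^\circ=B\setminus\partial B$. Write $y^-$ for the parent of $y\in\partial B$. Let $\Psi(t_w\mid x,t_{\partial w})$ be the probability, over the delays entering $w$, that (1) holds at $w$ when $x_w=x$.

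**Theorem 1.** *There are a probability measure $\nu$ on the weights and functions $m_y\ge0$, $y\in\partial B$, determined by $G$, $B$ and the data outside $B^\circ$, with the following property. Put $\eta_w(x)=\int P^{\rm out}(x\mid F_w,u)\,\nu(du)$ and*

$$
\mu(t_B)\ \propto\ \prod_{w\in B^\circ}\Big[P(O_w\mid t_w)\sum_{x}\eta_w(x)\,\Psi(t_w\mid x,t_{\partial w})\Big]\prod_{y\in\partial B}m_y(t_y,t_{y^-}). \tag{3}
$$

*Then*

$$
\mathbb E\,\big\|P(t_B\in\cdot\mid\mathcal D)-\mu\big\|_{\rm TV}\to0 .
$$

*In particular, the $k$ balls are asymptotically independent given $\mathcal D$, and the posterior is replica symmetric.*

Equation (3) is the RS cavity ansatz of [1]. The network acts through one message $\eta_w$ per node, and the rest of the epidemic acts through one message $m_y$ per boundary node. Since $B$ is a forest, BP run inside $B$ from these messages returns the true marginals, up to a vanishing error. The theorem holds at every value of the parameters, including points of first-order transition.

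The proof has four steps.

1. The data can simulate extra labelled examples of the network. Some source features can be identified from the observations. Placing them around a node hides that node's label, which frees a labelled example.
2. The data on a random ball are negligible. If they are erased, one can pretend that the ball consisted of sources, and the result is statistically indistinguishable from real data.
3. The hidden state of an edge has an unbiased estimator built from the observations on a tree attached to that edge.
4. After rewiring, the edges leaving $B$ end in such trees, placed at independent random positions. Step 2 makes the observations on these trees independent, and step 3 transfers this independence to the edges.

## V. Perceptron prior

For the perceptron the message $\eta_w$ can be identified. Let $\hat u=u/\|u\|$, and let $\Phi$ be the standard normal distribution function.

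**Corollary 2.** *Take the perceptron prior with $M\to\infty$ and $\|u\|^2/M\to1$ in probability. For two posterior samples, $\hat u^1\cdot\hat u^2-\|\langle\hat u\rangle\|^2\to0$ in probability. Moreover, Theorem 1 remains true with*

$$
\eta_w(1)=\Phi\Big(\frac{\kappa-\omega_w}{\sqrt V}\Big),\qquad \omega_w=\sqrt M\,F_w\cdot\bar u,\qquad V=1-\|\bar u\|^2, \tag{4}
$$

*where $\bar u=\int\hat u\,d\nu$. When $V=0$, the first expression means $\mathbb 1\{\omega_w<\kappa\}$.*

This is the form of the message that AMP passes to BP in the algorithm of [1]. No condition on $\alpha=N/M$ is needed.

## VI. Uniform prior

We now take the setting of [6]: i.i.d. sources of density $\delta$, deterministic spreading ($\tau\equiv1$) and a full snapshot ($\rho=1$). Define the mean overlap and the spin-glass susceptibility by

$$
q(\delta)=\frac1N\sum_i\mathbb E\langle x_i\rangle^2,\qquad
\chi(\delta)=\frac1N\sum_{i\ne j}\mathbb E\big(\langle x_ix_j\rangle-\langle x_i\rangle\langle x_j\rangle\big)^2 .
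$$

Let $\mathcal R=x\cdot x'/N$ be the overlap between the true sources $x$ and a posterior sample $x'$.

**Theorem 3.** *(a) For every finite graph, every $T$ and every $\delta_0\in(0,1)$,*

$$
\int_{\delta_0}^1\frac{\chi(\delta)}{\delta^3(1-\delta)}\,d\delta\le\frac1{\delta_0}. \tag{5}
$$

*(b) For every compact interval $J\subset(0,1)$,*

$$
\int_J\mathbb E\,|\mathcal R-q(\delta)|\,d\delta\le C\,N^{-1/6},
$$

*where $C$ depends only on $J$, $T$ and the maximum degree.*

A de Almeida–Thouless instability of the posterior is signalled by the divergence of $\chi$. By (5) and Fatou's lemma, $\chi$ cannot diverge on a set of densities of positive measure. On the window $[0.00542,\,0.0152]$ reported in [6], the average of $\chi$ is below $0.07$ for every $N$. Part (b) establishes the self-averaging questioned in [5,6], including the fluctuations from one instance to another.

## VII. Conclusions

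The RS cavity ansatz is exact for spreading inference on sparse random graphs, at every source density and for every neural-network prior whose density concentrates. The instabilities observed in [4–6] therefore need an explanation other than static RSB.

Our results describe the posterior. They do not show that BP or BP-AMP converges, or that the correct messages can be found efficiently, and we have not derived the AMP update for the weights. They are compatible with the hard phases found in [1], and with a dynamical transition to exponentially many clusters, which two-point correlations do not detect. Whether a suitably stabilised BP reaches the correct messages in the window of [6] remains open.

## Appendix A: Proof of Theorem 1

The process makes sense on any finite multigraph. Let $\xi_i$ collect $F_i$, $x_i$, the monitoring mark of $i$ and the delays leaving $i$. Given $u$, the $\xi_i$ are independent. Both $t_i$ and $O_i$ depend only on $\xi$ in the ball $B(i,T)$. We ignore the event $\delta(u)\notin[\delta/2,(1+\delta)/2]$, which has probability $o(1)$. All constants are uniform over the remaining $u$.

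Call a sequence of graphs with $N+O(1)$ nodes *admissible* if:

- for each $r$, the number of half-edges in the $r$-ball around a uniform node is tight;
- a fraction of the nodes bounded away from zero have the $(4T+4)$-ball of the $d$-regular tree.

A *local problem* consists of node sets $U\subseteq A$ with $|A|=O(1)$, a target $W\in[0,1]$ and side information $Y$. Both $W$ and $Y$ are functions of $(u,\xi_A)$. Its data are $D=(Y,(F_i,O_i)_{i\notin U})$. Lemmas 4 and 5 hold for every sequence of local problems, and hence uniformly once $|A|$ is bounded.

Write $\mathrm{mmse}(W\mid D)=\mathbb E(W-\mathbb E[W\mid D])^2$. It cannot decrease when $D$ is processed using independent randomness. It changes by at most $\varepsilon$ when the law of $(W,D)$ changes by $\varepsilon$ in total variation. Call extra data $S$ *negligible* for $(W,D)$ if

$$
\mathrm{mmse}(W\mid D)-\mathrm{mmse}(W\mid D,S)=\mathbb E\big(\mathbb E[W\mid D,S]-\mathbb E[W\mid D]\big)^2\to0 .
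$$

Suppose that $X$ takes boundedly many values and that $S$ is negligible for the indicator of each value. Then $X$ and any function of $S$ are asymptotically independent given $D$.

### 1. Labelled examples

Let $L_n$ consist of $n$ source features and $n$ non-source features. Given $u$, they are drawn independently from the laws of $F_1$ conditioned on $x_1=1$ and on $x_1=0$.

**Lemma 4.** *On admissible graphs, $L_n$ is negligible for every local problem and every fixed $n$. So is a fresh pair $(F,x)$.*

*Proof.* By (2), a fresh pair can be simulated from $L_1$ up to $o(1)$ in total variation, so we only treat $L_n$. We construct $(D',L')$ from $D$ and independent randomness, such that $(W,D',L')$ is within $o(1)$ of $(W,D,L_n)$ in total variation. This suffices, because then

$$
\mathrm{mmse}(W\mid D)\le\mathrm{mmse}(W\mid D',L')\le\mathrm{mmse}(W\mid D,L_n)+o(1).
$$

*Cells.* Choose order $N$ centres $z$ with regular $(4T+4)$-balls, at mutual distances greater than $4T+4$, such that the cells $B(z,T+2)$ avoid $A$. The *interior* of a cell is $B(z,T+1)$; let $s$ be its size. A cell is *sealed* if all its nodes at depth $T+2$ are monitored and susceptible. This is visible in $D$. Given $u$, cells are sealed independently with probability bounded below, so the number $K$ of sealed cells tends to infinity in probability.

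Consider the first node at depth $T+2$ to be infected. This shows that being sealed is the intersection of two events. One is that the interior does not infect depth $T+2$ by itself, and depends only on the interior variables. The other depends only on $\xi$ in the rest of $B(z,2T+2)$. No infection crosses the boundary of a sealed cell.

Now condition on $u$, on the set of sealed cells, and on $\xi$ outside their interiors. This fixes $W$ and all of $D$ except the data in the sealed interiors. The variables in these interiors are i.i.d. across cells.

*Types.* Define three disjoint types of sealed cell, and put all remaining sealed cells in a fourth type.

- Type 0: the interior is monitored and susceptible.
- Type 1: the interior is monitored, and its infected set is $B(z,T)$ if $\tau\equiv1$ and $\{z\}$ otherwise.
- Type 2: among the interior nodes other than $z$, the sources are exactly the $d$ neighbours of $z$. All delays leaving interior nodes equal 1. The interior is monitored, except that $z$ is unmonitored when $\rho<1$.

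Each of these three types has probability bounded below and produces fixed observations. Type 1 can be recognised from $D$, and it forces $z$ to be the only source. (When $\tau\equiv1$, any other source would infect a node at depth $T+1$.) Type 2 puts no condition on $x_z$. Thus, within each of the three types, the features are independent and have the source or non-source law. The one exception is $F_z$ in type 2, which has the unconditioned law. That law does not depend on $u$, so we can sample it.

*Simulation.* Choose $b=2nd+n$ cells of type 1 uniformly at random; they exist with high probability. They supply $b$ source features and $b(s-1)$ non-source features. Refill a random $2n$ of these cells with data of type 2, and the others with data of type 0. This uses $2nd$ source features, $2n$ freshly sampled features, and

$$
bs-2nd-2n=b(s-1)-n
$$

non-source features. Exactly $n$ features of each kind are left over. Call them $L'$, and call the modified data $D'$.

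Given the new types, the cell data have the correct conditional law, and $L'$ is a conditionally independent copy of $L_n$. The new sequence of types is exchangeable. Its counts are the original multinomial counts, shifted by a fixed vector supported on types 0, 1 and 2. Such a shift multiplies the probability of typical counts by $1+o(1)$ as $K\to\infty$. The total variation distance therefore tends to zero. ∎

### 2. Erasing a ball

**Lemma 5.** *Consider a local problem on admissible graphs. Fix $r$, let $v$ be an independent uniform node, and let $D^v$ be $D$ with $(F_i,O_i)_{i\in B(v,r)}$ removed. Then*

$$
\mathrm{mmse}(W\mid D^v,v)-\mathrm{mmse}(W\mid D)\to0 .
$$

*Proof.* Put $r'=r+2T$. Let $V_K$ be the set of nodes whose $2r'$-ball has at most $K$ half-edges and whose $r'$-ball avoids $A$. Among the nodes satisfying the first condition, the second excludes $O(K|A|)$. By tightness, it suffices to prove the claim for $v$ uniform on $V_K$, for each large fixed $K$.

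Modify $\xi$ to $\xi'$ as follows. Make every node of $B(v,r)$ a source, with a new feature taken from $L_{K+1}$. Then distinguish three cases.

- If $\rho<1$, make all nodes of $B(v,r+T)$ unmonitored. The other observations do not change.
- If $\rho=1$ and $\tau\equiv1$, do nothing more. The infected set gains exactly $B(v,r+T)$.
- If $\rho=1$ and $P(\tau>T)>0$, take the originally susceptible nodes of $B(v,r+T)\setminus B(v,r)$. Redraw every delay entering them, conditioned to exceed $T$. These nodes stay susceptible, the old infection paths are untouched, and the new sources cannot reach beyond $B(v,r+T)$. The infected set gains exactly $B(v,r)$.

In each case $W$ and $Y$ are unchanged, and the data $D'$ generated by $\xi'$ are a function of $(D^v,v,L_{K+1})$.

Given $(u,v)$, the modification reads and alters only $\xi_{B(v,r')}$. It selects one of boundedly many sets of coordinates and redraws them, conditioned on events of probability bounded below. Hence the law of $\xi'$ has a density $\phi_v\le C$ with respect to that of $\xi$. This density has mean one and depends only on $\xi_{B(v,r')}$.

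Each $\phi_v$ is independent of all but $O(K)$ of the others. So the average of $\phi_v$ over $V_K$ has variance $O(1/N)$, and $(W,D')$ is within $o(1)$ of $(W,D)$ in total variation. Applying Lemma 4 to $D^v$, we get

$$
\begin{aligned}
\mathrm{mmse}(W\mid D^v,v)&\le\mathrm{mmse}(W\mid D^v,v,L_{K+1})+o(1)\\
&\le\mathrm{mmse}(W\mid D')+o(1)\le\mathrm{mmse}(W\mid D)+o(1).
\end{aligned}
$$

The opposite inequality holds because $D^v$ is a function of $(D,v)$. ∎

### 3. Reading the state of an edge

Let $\mathcal T$ be the rooted $(d-1)$-ary tree of depth $3T$, with i.i.d. sources of density $\delta$. Let $c\in\{0,\dots,T+1\}$ be the infection time of its root. The law $\pi$ of $c$ has full support.

Now let an infection also reach the root from outside at time $a\in\{1,\dots,T+1\}$, so that the time of the root becomes $\min(a,c)$. Let $S^a$ be the resulting observations at depths at most $2T$.

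**Lemma 6.** *For every function $g$ there is a function $h$ such that, for all $a$ and $c$,*

$$
\mathbb E[h(S^a)\mid c]=g\big(c,\min(a,c)\big).
$$

*Proof.* We may assume that $S^a$ is a full snapshot. Otherwise, multiply $h$ by the indicator that all nodes involved are monitored, and divide by the probability of that event.

Write $S=S^{T+1}$, and note that $S^a=S$ when $a\ge c$. It is enough to prove linear independence of the functionals $h\mapsto\mathbb E[h(S^a)\mathbb 1\{c=k\}]$, over the pairs with $1\le a<k$ or $a=T+1$. The following functionals are equal in number to these and lie in their span:

$$
\begin{aligned}
\Lambda_{0,k}(h)&=\mathbb E\big[h(S)\,\mathbb 1\{c>k\}\big], && -1\le k\le T,\\
\Lambda_{a,k}(h)&=\mathbb E\big[(h(S)-h(S^a))\,\mathbb 1\{c>k\}\big], && 1\le a\le k\le T .
\end{aligned}
$$

We exhibit test functions on which they form an invertible matrix.

Take two rays $(z_j)$ and $(z'_j)$ that leave the root $z_0=z'_0$ through different children. Let $\sigma_z$ indicate that $z$ is susceptible. For $0\le l\le T$, put $f_l=\sigma_{z'_{T+l}}-\mathbb E\,\sigma_{z'_{T+l}}(S)$. The test functions are

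$$
h_{0,-1}=1,\qquad h_{0,l}=f_l,\qquad h_{b,b}=\sigma_{z_{T-b}},\qquad h_{b,l}=\sigma_{z_{T-b}}\,f_l\quad(l>b),
$$

where $1\le b\le T$.

An input at time $a$ affects only depths at most $T-a$. Hence $\Lambda_{a,k}(h_{b,l})=0$ whenever $a>b\ge0$, and the matrix is block triangular.

For the diagonal blocks, put $J_0=1$ and, for $a\ge1$,

$$
J_a=\sigma_{z_{T-a}}(S)-\sigma_{z_{T-a}}(S^a)=\sigma_{z_{T-a}}(S)\,\mathbb 1\{\text{all delays from }z_0\text{ to }z_{T-a}\text{ equal }1\}.
$$

The first diagonal entry of block $a$ is 1 if $a=0$, and $\mathbb E[J_a\mathbb 1\{c>a\}]>0$ otherwise. For the remaining test functions of the block,

$$
\Lambda_{a,k}(h_{a,l})=\mathrm{Cov}\big(J_a\mathbb 1\{c>k\},\ \sigma_{z'_{T+l}}(S)\big).
$$

The second variable depends only on the subtree rooted at $z'_l$. The variable $J_a$ does not depend on that subtree, because $a=0$ or $l>a$. The event $\{c>k\}$ depends only on depths at most $k$. So the covariance vanishes for $k<l$.

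For $k=l$, the two variables share only the source indicator of $z'_l$. Both are non-increasing in it. Both decrease strictly when all delays equal 1 and there is no other source, an event of positive probability. Their covariance is therefore positive. Each diagonal block is thus triangular with nonzero diagonal. ∎

### 4. Independence in the cavity graph

We use two standard facts about the configuration model, in which the half-edges are matched uniformly at random. Under our assumptions, it is simple with probability bounded below [16]. It also converges locally in probability to the unimodular Galton–Watson tree with the limiting degree law [17].

By the first fact, we may take $G$ to be the configuration model. By the second, $G$ is admissible in probability and the neighbourhoods below have tight sizes. After truncating these sizes, we may apply Lemmas 4 and 5. We may also treat the number $n$ of edges leaving $B$ as fixed.

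Define the *cavity graph* $G^+$ as follows. Delete all edges touching $B$, so that the nodes of $B$ become isolated. For each edge $e=1,\dots,n$ that left $B$, join its outer endpoint to the root of a new copy of $\mathcal T$.

Run the process on $G^+$, and write $P^+$ and $\mathbb E^+$ for its law and expectation. Let $c_e$ be the time that root $e$ would have if its tree were detached. Let $Z_e$ be the pair formed by $c_e$ and the actual time of that root. Let $D_{\rm out}$ be the data of the original nodes outside $B$, and put $D^+=(D_{\rm out},F_B)$.

**Proposition 7.** *In $G^+$, the variables $Z_1,\dots,Z_n$ and $x_w$, $w\in B$, are asymptotically independent given $D^+$.*

*Proof.* *Rewiring.* Explore $B$, and let $\beta_1,\dots,\beta_n$ be its unexplored half-edges. Choose independent uniform half-edges $p_1,\dots,p_n$, and let $p'_e$ be the partner of $p_e$. Form $G'$ by exchanging the partners of $\beta_e$ and $p_e$ for each $e$.

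This operation relabels half-edges in the unexplored part of the matching, which is uniform. So, up to $o(1)$ in total variation, $(G',B,p)$ has the law of $(G,B,p)$. In particular, the $p_e$ are independent uniform half-edges of $G'$.

The node carrying $p_e$ is size-biased. By the second moment assumption, $o(N)$ nodes carry $o(N)$ half-edges, so Lemma 5 also applies to balls centred at this node.

Let $\mathcal T_e$ and $\mathcal T'_e$ be the trees of depth $4T$ on the two sides of the edge $\{p_e,p'_e\}$ of $G$, with $\mathcal T_e$ on the side of $p_e$. With high probability, the neighbourhoods of any fixed radius of these $n$ edges and of $B$ are disjoint and acyclic. In $G'$, the tree $\mathcal T_e$ hangs from the outer endpoint of $e$, and $\mathcal T'_e$ hangs from $B$. Let $D^\circ$ be the data of the original nodes outside $B$ and outside all the $\mathcal T_e\cup\mathcal T'_e$.

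*Independence in $G'$.* Let $S_e$ be the observations on $\mathcal T_e$ at depths at most $2T$. Condition on $G'$, $B$ and the $p_f$ with $f\ne e$, and apply Lemma 5 to a ball containing $\mathcal T_e$. It shows that, given $D^\circ$, the data on $\mathcal T_e$ are negligible for the indicator of any value of $(S_1,\dots,S_{e-1})$. By induction on $e$, the $S_e$ are asymptotically independent given $D^\circ$.

*Transfer to $G^+$.* Let $\mathcal E$ be the event that every $\mathcal T_e$ is $(d-1)$-ary. In $G^+$, define $S_e$ on the $e$-th new copy of $\mathcal T$. On $\mathcal E$, the law of $(D^\circ,S_1,\dots,S_n)$ is the same in $G'$ and in $G^+$.

To see this, identify the new copy with levels $0,\dots,3T$ of $\mathcal T_e$. Each observation depends only on a ball of radius $T$. Those in $S_e$, and those near the outer endpoint of $e$, reach only levels at most $3T$. Those beyond the leaves of $\mathcal T_e$ or $\mathcal T'_e$ reach only levels at least $3T+1$. The identification therefore matches all the relevant balls.

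*From $S_e$ to $Z_e$.* Work in $G^+$ and condition on $u$. The rest of the graph depends on the $e$-th new tree only through $c_e$. Given also the $c_e$ and all variables outside these trees, including the delays on the connecting edges, the trees are independent and have fixed input times. Take any functions $g_e$, and let $h_e$ be given by Lemma 6. Then

$$
\mathbb E^+\Big[\prod_eh_e(S_e)\,\Big|\,D^\circ\Big]=\mathbb E^+\Big[\prod_eg_e(Z_e)\,\Big|\,D^\circ\Big]+o(1)\quad\text{in }L^1 .
$$

The error comes from replacing $\delta(u)$ by $\delta$. The same identity holds for each factor separately. Taking the $g_e$ to be indicators shows that, on $\mathcal E$, the $Z_e$ are asymptotically independent given $D^\circ$.

*Restoring the data.* Apply Lemma 5 in $G^+$, once for each set $\mathcal T_e\cup\mathcal T'_e$. The conditional laws of $(Z_1,\dots,Z_n)$ given $D^\circ$ and given $D_{\rm out}$ differ by $o(1)$. The second does not depend on $p$, and $P(\mathcal E\mid G,B)$ is bounded below with high probability. We may thus drop $\mathcal E$: the $Z_e$ are asymptotically independent given $D_{\rm out}$. Conditioning also on $F_B$ changes nothing, since $F_B$ is independent of these variables.

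Finally, each $w\in B$ is isolated in $G^+$, so $(F_w,x_w)$ is a fresh pair. By Lemma 4, given $(D_{\rm out},F_{B\setminus\{w\}})$, it is negligible for the indicator of any value of the $Z_e$ and the other labels in $B$. Hence $x_w$ is negligible for these indicators given $D^+$. Adding the labels one at a time completes the proof. ∎

### 5. Assembling the pieces

Fix candidate times $t=(t_w)_{w\in B}$. Consider the *clamped* system, in which the nodes of $\partial B$ are held at these times and (1) is solved outside $B$. Let $a_e$ be the time, capped at $T+1$, at which an infection enters $B$ along edge $e$ in this system. The solution of (1) is unique. So the true times on $B$ equal $t$ exactly when (1) holds at each node of $B$ with these inputs. In that case the true and clamped systems agree outside $B$.

Average these conditions over the delays inside $B$. A node $w\in B^\circ$ contributes $\Psi(t_w\mid x_w,t_{\partial w})$. A node $y\in\partial B$ with $t_y=s$ and $t_{y^-}=s'$ contributes $x_y\prod_e\mathbb 1\{a_e\ge0\}$ if $s=0$. If $s\ge1$, it contributes

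$$
(1-x_y)\Big[P(s'+\tau\ge s)\prod_e\mathbb 1\{a_e\ge s\}-\mathbb 1\{s\le T\}\,P(s'+\tau>s)\prod_e\big(\mathbb 1\{a_e\ge s\}-\mathbb 1\{a_e=s\}\big)\Big].
$$

The products run over the edges that leave $B$ at $y$. Let $\Gamma_y$ be obtained from this contribution by the substitutions

$$
\mathbb 1\{a_e\ge s\}\ \mapsto\ \frac{\mathbb 1\{Z_e=(s,s)\}}{\pi(s)},\qquad
\mathbb 1\{a_e=s\}\ \mapsto\ \frac{\mathbb 1\{Z_e=(T+1,s)\}}{\pi(T+1)} .
$$

Both events on the left have the form $\{\min(c,a_e)=s\}$, with $c=s$ and $c=T+1$ respectively.

The same uniqueness argument applies in $G^+$. The event $\{Z_e=(c_e,s_e)\text{ for all }e\}$ occurs exactly when two things happen. The detached trees must have root times $c_e$. The system clamped at the times $s_e$ must satisfy $\min(c_e,a_e)=s_e$ for all $e$. Given $u$, the detached trees are independent of one another and of the clamped system. Expanding the products therefore gives

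$$
P(t_B=t,\ D^+\in\cdot)=\mathbb E^+\Big[\prod_{w\in B^\circ}\Psi(t_w\mid x_w,t_{\partial w})\prod_{y\in\partial B}\Gamma_y\ ;\ D^+\in\cdot\Big]+o(1) \tag{6}
$$

in total variation. On the left, $D^+$ denotes the corresponding data in $G$. The identity is exact if $\pi$ is computed at density $\delta(u)$, and (2) gives the error term.

The factors in (6) are bounded and depend on disjoint groups of the variables in Proposition 7. Given $D^+$, their expectation thus factorises, up to $o(1)$ in $L^1(P^+)$. Let $\nu$ be the law of $u$ given $D_{\rm out}$ in $G^+$, so that $P^+(x_w=x\mid D^+)=\eta_w(x)$. Set

$$
m_y(t_y,t_{y^-})=P(O_y\mid t_y)\,\big|\mathbb E^+[\Gamma_y\mid D_{\rm out},F_y]\big| .
$$

Taking absolute values cannot increase the error, because the left side of (6) is nonnegative.

Multiply (6) by $\prod_{w\in B}P(O_w\mid t_w)$. The joint law of $(t_B,\mathcal D)$ is then within $o(1)$ of the nonnegative measure given by the right side of (3) times $P^+(dD^+)$. If a probability measure and a nonnegative measure are within $\varepsilon$ in $L^1$, their conditional laws are within $2\varepsilon$ in $L^1$, on average under the first. This proves Theorem 1. ∎

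## Appendix B: Proof of Corollary 2

Let $\langle\cdot\rangle$ denote either the posterior of $u$ in $G$ or the measure $\nu$ in $G^+$. Put $\bar u=\langle\hat u\rangle$, and let $\Sigma$ be the covariance matrix of $\hat u$.

Add an isolated node, and apply Lemma 4 with its label as the target and its feature as side information. It shows that two fresh labels are asymptotically independent, given the data and their two features. For a fresh feature $F$, put $g=\sqrt M F\sim\mathcal N(0,I_M)$. The label equals $\mathbb 1\{g\cdot\hat u<\kappa\}$ with probability $1-o(1)$. Hence the posterior covariance

$$
C(g,g')=\mathrm{Cov}\big(\mathbb 1\{g\cdot\hat u<\kappa\},\ \mathbb 1\{g'\cdot\hat u<\kappa\}\big)
$$

tends to zero in $L^2$.

We have $\mathbb E_g[g\,\mathbb 1\{g\cdot\hat u<\kappa\}]=-\Phi'(\kappa)\,\hat u$. So the coefficients of $C$ on the orthonormal functions $g_ag'_b$ are $\Phi'(\kappa)^2\Sigma_{ab}$. Bessel's inequality gives $\mathbb E\|\Sigma\|_F^2\to0$. Consequently both

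$$
\big\langle(\hat u^1\cdot\hat u^2-\|\bar u\|^2)^2\big\rangle=\|\Sigma\|_F^2+2\,\bar u^\top\Sigma\bar u,\qquad
\big\langle(\hat u\cdot\bar u-\|\bar u\|^2)^2\big\rangle=\bar u^\top\Sigma\bar u \tag{7}
$$

tend to zero in mean. This proves the first claim.

Let $H(r)$ be the probability that two standard normal variables with correlation $r$ are both below $\kappa$. Expanding the square gives

$$
\mathbb E_g\Big(\langle\mathbb 1\{g\cdot\hat u<\kappa\}\rangle-\Phi\Big(\frac{\kappa-g\cdot\bar u}{\sqrt V}\Big)\Big)^2=\langle H(\hat u^1\cdot\hat u^2)\rangle-2\langle H(\hat u\cdot\bar u)\rangle+H(\|\bar u\|^2).
$$

This tends to zero in mean, by (7) and the uniform continuity of $H$ on $[-1,1]$. Replacing $\eta_w$ by (4) thus changes the factorised form of (6) by $o(1)$ in $L^1(P^+)$. The end of Appendix A applies unchanged. ∎

## Appendix C: Proof of Theorem 3

Write $m_i=\langle x_i\rangle$ and $C_{ij}=\langle x_ix_j\rangle-m_im_j$. For small $\gamma>0$, generate the sources as $x=x^-\vee S$. Here $x^-$ and $S$ are independent i.i.d. Bernoulli vectors, of densities $\delta-\gamma$ and $\zeta=\gamma/(1-\delta+\gamma)$. Put $\varepsilon=\zeta/\delta$. Given $x$, the pairs $(x_i^-,S_i)$ are independent, with

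$$
P(S_i=1\mid x)=\varepsilon x_i,\qquad P(x^-_i=1\mid x)=(1-\gamma/\delta)\,x_i .
$$

Let $O^-$ be the snapshot generated by $x^-$, and put $m_i^-=\mathbb E[x_i^-\mid O^-]$. The infected set is the union of the $T$-balls around the sources. Hence $O$ is a function of $(O^-,S)$.

### 1. The susceptibility

Let $S_{-j}$ be $S$ without coordinate $j$. We have

$$
\mathbb E[x_j^-\mid O^-,S]=m_j^-,\qquad \mathbb E[x_j^-\mid O,S_{-j}]=(1-\gamma/\delta)\,\mathbb E[x_j\mid O,S_{-j}] .
$$

The second conditioning is coarser than the first, so Jensen's inequality gives

$$
\frac{\mathbb E(m_j^-)^2}{(\delta-\gamma)^2}\ \ge\ \frac{\mathbb E\,m_j^2+\mathbb E\big(\mathbb E[x_j\mid O,S_{-j}]-m_j\big)^2}{\delta^2}. \tag{8}
$$

Keep the graph fixed and let $\gamma\to0$. For $i\ne j$ with $m_i>0$, consider the event that $S_{-j}$ is supported exactly on $\{i\}$. Given $O$, it has probability $\varepsilon m_i+O(\varepsilon^2)$. On this event,

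$$
\mathbb E[x_j\mid O,S_{-j}]-m_j=C_{ij}/m_i+O(\varepsilon).
$$

These events are disjoint, $m_i\le1$, and $C_{ij}=0$ when $m_i=0$. The last expectation in (8) is therefore at least $\varepsilon\sum_{i\ne j}\mathbb E\,C_{ij}^2-O(\varepsilon^2)$.

Average over $j$ and use $\varepsilon/\gamma\to1/(\delta(1-\delta))$. Since $q$ is a smooth function on $(0,1)$, we obtain

$$
-\frac{d}{d\delta}\,\frac{q(\delta)}{\delta^2}\ \ge\ \frac{\chi(\delta)}{\delta^3(1-\delta)} .
$$

Integrating and using $0\le q(\delta)\le\delta$ proves (a).

### 2. Self-averaging

Put $Q=N^{-1}\sum_im_i^2=\mathbb E[\mathcal R\mid O]$. We have $\mathrm{Var}(\mathcal R\mid O)\le2N^{-2}\sum_{i,j}|C_{ij}|$. By Cauchy–Schwarz, its mean is at most $2\sqrt{(\chi+1)/N}$. Part (a) then gives

$$
\int_J\mathbb E|\mathcal R-Q|\,d\delta=O(N^{-1/4}).
$$

It remains to bound the fluctuations of $Q$. For $\delta\in J$, both $\zeta$ and $\varepsilon$ are of order $\gamma$. Since $\mathbb E[x_i\mid O^-,S]=\max(S_i,m_i^-)$, Jensen's inequality gives

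$$
\Theta:=\frac1N\sum_i\mathbb E\big(\mathbb E[x_i\mid O,S]-m_i\big)^2\le\zeta+q(\delta-\gamma)-q(\delta).
$$

Hence $\int_J\Theta\,d\delta=O(\gamma)$.

Let $y_i=1$ if $S_i=1$, and let $y_i$ be an independent fair sign otherwise. Given $x$, the $y_i$ are independent with means $\varepsilon x_i$. Let $I(O)$ be the relative entropy of the law of $y$ given $O$ with respect to the uniform law. A sign of mean $s$ has relative entropy $s^2/2+O(s^4)$. With $\hat m_i=\mathbb E[x_i\mid O,y_1,\dots,y_{i-1}]$, the chain rule yields

$$
\frac{2I(O)}{N\varepsilon^2}=Q+\frac1N\sum_i\mathbb E\big[(\hat m_i-m_i)^2\mid O\big]+O(\varepsilon^2). \tag{9}
$$

The middle term on the right is nonnegative and has mean at most $\Theta$.

We claim that $\mathrm{Var}\,I(O)=O(N)$. Since

$$
I(O)=N\log2+\mathbb E[\log P(O,y)\mid O]-\log P(O),
$$

it suffices to bound $\mathrm{Var}\log P(X)$ for $X=O$ and for $X=(O,y)$. Resample one of the independent pairs $(x_i,y_i)$, turning $X$ into $X'$. The two differ only on $B(i,T)$, so $X'$ has at most $C$ possible values given $X$. Each pair of values has probability at most $P(X')$. Summing over the pairs, we find

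$$
P\big(P(X')\le e^{-s}P(X)\big)\le Ce^{-s}.
$$

The pair $(X,X')$ is exchangeable, so $\log P(X)-\log P(X')$ has a bounded second moment. The Efron–Stein inequality proves the claim.

Equation (9) now gives

$$
\mathbb E|Q-q(\delta)|\le C\big(\gamma^{-2}N^{-1/2}+\gamma^2\big)+2\Theta .
$$

Integrating over $J$ and choosing $\gamma=N^{-1/6}$ proves (b). ∎
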